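\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\W}{\mathcal W_2}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rej}{\operatorname{Rej}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}
\begin{center}
{\Large\bf Optimal Anchors for Reflected Anchored Langevin Dynamics}

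\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Reflected anchored Langevin dynamics samples a target $\pi$ for every choice of a reference potential, called the anchor. We ask which targets can be made to mix quickly by some anchor, when the mean noise level is held fixed. We prove that, in every dimension and for every continuous potential, the best relaxation time equals
$\inf_\nu\{C_P(\nu)+\W^2(\pi,\nu)\}$ up to universal factors, where $C_P$ is the Poincar\'e constant. Thus anchoring succeeds exactly when the target is close in 2-Wasserstein distance to a distribution for which ordinary Langevin dynamics is already fast. For product targets on $[-1,1]^d$, the worst case optimal relaxation time has order $\sqrt d$, whatever the barrier heights, whereas separable anchors can need order $d/\log d$. We also show that concentration of measure is not the right criterion. There are truncated Gaussian mixtures for which all 1-Lipschitz functions have variance at most one, while every anchor has relaxation time at least $\exp(c\sqrt{\log d})$.
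\end{abstract}

\section{Introduction}

Many tasks in Bayesian inference and machine learning come down to \textit{sampling} from
\begin{equation}\label{eq:target}
\pi(dx)\propto e^{-U(x)}dx,\qquad x\in\cC,
\end{equation}
where $\cC\subset\R^d$ is a convex body. The standard continuous time sampler is \textit{reflected Langevin dynamics}. Its relaxation time is the Poincar\'e constant $C_P(\pi)$, which is exponentially large in the barrier height when $\pi$ has several modes.

\textit{Anchored Langevin dynamics} \cite{GNZZ25} follows the gradient of a smooth reference potential $U_0$ and corrects for the difference $U-U_0$ by a change of clock. Nonreversible and underdamped versions appear in \cite{AWWZ26,FNZ26}. Tu, Wang, Wang, Zhang and Zhu \cite{TWWZZ26} developed the constrained version, \textit{reflected anchored Langevin dynamics} (RALD). Since adding a constant to $U_0$ only rescales time, they compare samplers in the normalized form
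\begin{equation}\label{eq:RALD}
dX_t=-a_{\rm n}(X_t)\nabla U_0(X_t)dt+\sqrt{2a_{\rm n}(X_t)}\,dW_t-dK_t,
\qquad a_{\rm n}:=\frac{e^{U-U_0}}{\int_\cC e^{U-U_0}d\pi},
\end{equation}
where $K$ is the boundary regulator. They show that the spectral gap of \eqref{eq:RALD} lies between $\min a_{\rm n}/C_P(\pi)$ and $\max a_{\rm n}/C_P(\pi)$, and they note that this does not decide whether the gap improves. Every anchor is admissible on a compact domain, and the normalization puts all anchors on one time scale. It is therefore natural to ask:
\begin{center}
\textit{Which targets can be made to mix quickly by some anchor?}
\end{center}
We write $\tau_*(\pi)$ for the infimum, over all anchors, of the inverse spectral gap of \eqref{eq:RALD}.

Several related optimization problems have been studied. \cite{LPRSS24} maximizes the spectral gap over diffusion coefficients on the torus under $L^p$ constraints, and \cite{SBXD06} treats the analogous problem on graphs. \cite{CLSV23} optimizes a biasing potential for the asymptotic variance of given observables, with an explicit solution when $d=1$. \cite{ERY24} compares particular scalar mobilities. The closest work is \cite{CTZ24}, which shows that a Stein kernel is optimal among matrix valued coefficients of given mean trace. For the scalar coefficients in \eqref{eq:RALD}, the arguments of \cite[Theorem~2.1 and Eq.~(22)]{CTZ24} give
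\begin{equation}\label{eq:known}
\mathsf S(\pi)\leq\tau_*(\pi)\leq\operatorname{tr}\operatorname{Cov}(\pi)\leq d\,\mathsf S(\pi),
\qquad \mathsf S(\pi):=\sup_{\operatorname{Lip}(f)\leq1}\Var_\pi(f).
\end{equation}
Here $\mathsf S(\pi)$ is the \textit{spread constant} \cite{ABS98}, which measures concentration. The bounds \eqref{eq:known} settle the case $d=1$. The log concave case is settled by E.~Milman's inequality $C_P(\pi)\leq C\,\mathsf S(\pi)$ \cite{Mil09}, which means that no anchor gains more than a constant there. For multimodal targets in high dimension, \eqref{eq:known} leaves a factor $d$, and we are not aware of a sharper general result.

Our contributions can be summarized as follows.
\begin{itemize}
\item We determine $\tau_*$ up to a universal factor, with no convexity assumption on $U$ (Theorem~\ref{thm:main}):
\[
\sqrt{\tau_*(\pi)}\leq\inf_\nu\left\{\sqrt{C_P(\nu)}+\W(\pi,\nu)\right\}\leq8\sqrt{\tau_*(\pi)}.
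\]
Both directions are constructive. An anchor is built from $\nu$ by placing mass along transport segments, and $\nu$ is built from an anchor through the ground state of a Schr\"odinger operator.
\item For product targets the formula reduces to a problem about the factors (Corollary~\ref{cor:product}). On $[-1,1]^d$ it gives $\tau_*\leq8\sqrt d$ for arbitrary barriers. This order is attained by a target on which every separable anchor needs order at least $d/\log d$ (Theorem~\ref{thm:sqrt}). The constant and Gaussian smoothed anchors of \cite{TWWZZ26} are separable for this target.
\item We show that $\tau_*/\mathsf S$ can exceed every power of $\log d$ (Theorem~\ref{thm:gap}). Hence Milman's theorem does not extend to general targets even after the best time change. Equivalently, a concentrated measure need not be close to any measure with a good Poincar\'e constant.
\end{itemize}

\subsection*{Notations}
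\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.
\item $\cP(A)$ is the set of Borel probability measures on $A$, and $\W$ is the 2-Wasserstein distance.
\item For scalar or vector valued $f$, we write $\rho(f):=\int f\,d\rho$, $\Var_\rho(f):=\rho(\|f-\rho(f)\|^2)$, and $\sd_\rho(f):=\Var_\rho(f)^{1/2}$.
\item $c$ and $C$ denote positive universal constants, whose values may change between lines.
\end{itemize}

\section{Main Results}

All targets below satisfy the following assumption.

\begin{assumption}\label{asmpt}
The set $\cC\subset\R^d$ is compact and convex with nonempty interior, and $U$ is continuous on $\cC$.
\end{assumption}

An \textit{anchor} is a function $U_0\in C^2(\cC)$. We identify it with the probability measure $\mu\propto e^{-U_0}$ on $\cC$. Then $a_{\rm n}=d\mu/d\pi$, so the Dirichlet form of \eqref{eq:RALD} on $L^2(\pi)$ is $\int\|\nabla f\|^2d\mu$, with domain $H^1(\cC)$, see \cite[Sections~2.1 and~2.5]{TWWZZ26}. Our statements concern this form and need no smoothness of $\partial\cC$.

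For arbitrary $\nu,\rho\in\cP(\cC)$, let $\tau(\nu,\rho)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:tau}
\Var_\nu(f)\leq\tau(\nu,\rho)\int_\cC\|\nabla f\|^2d\rho\qquad\text{for all }f\in C^1(\R^d).
\end{equation}
When $\nu=\pi$ and $\rho=\mu$ is an anchor, \eqref{eq:tau} extends to $H^1(\cC)$ by density, and $\tau(\pi,\mu)\in(0,\infty)$ is the inverse spectral gap of \eqref{eq:RALD}. In particular, $2/\tau(\pi,\mu)$ is the exact worst case decay rate of the $\chi^2$ divergence. Thus
\[
C_P(\nu):=\tau(\nu,\nu),\qquad \tau_*(\pi):=\inf_{\mu\text{ anchor}}\tau(\pi,\mu).
\]
Applying \eqref{eq:tau} to each coordinate of a Lipschitz map $F:\cC\to\R^m$ and summing gives
\begin{equation}\label{eq:vector}
\Var_\pi(F)\leq\tau_*(\pi)\operatorname*{ess\,sup}_{\cC}\|\nabla F\|_{\rm F}^2 .
\end{equation}
The case $m=1$ is the first inequality in \eqref{eq:known}.

\subsection{The optimal relaxation time}

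We first turn a distribution $\nu$ near the target into an anchor. Let $(X,Y)$ be an optimal coupling of $\pi$ and $\nu\neq\pi$, and define $\sigma\in\cP(\cC)$ by
\begin{equation}\label{eq:sigma}
\sigma(h):=\frac{1}{\W^2(\pi,\nu)}\,\E\left[\|X-Y\|^2\int_0^1h((1-s)X+sY)\,ds\right].
\end{equation}
This is a quadratic analogue of the transport density used in mass optimization \cite{BB01}.

\begin{lemma}[Transport anchor]\label{lem:transport}
For all $\nu,\rho\in\cP(\cC)$,
\begin{equation}\label{eq:transport}
\sqrt{\tau_*(\pi)}\leq\sqrt{\tau(\nu,\rho)}+\W(\pi,\nu).
\end{equation}
When the right hand side is finite, the bound is obtained from regularizations of the probability measure proportional to $\sqrt{\tau(\nu,\rho)}\,\rho+\W(\pi,\nu)\,\sigma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transport}.
\end{proof}

Taking $\nu$ to be the point mass at the mean of $\pi$ recovers the second inequality in \eqref{eq:known}. Taking $\nu$ to be another target shows that $\sqrt{\tau_*}$ is 1-Lipschitz for $\W$. The Poincar\'e constant itself is not even locally bounded for $\W$.

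The main point is that this construction is essentially the only way to accelerate. Given a good anchor $\mu$, we cannot simply take $\nu=\mu$. Indeed, replacing half of $\mu$ by an arbitrary measure at most doubles $\tau(\pi,\mu)$, so a good anchor may contain deep traps far from the bulk of $\pi$. The next proposition removes them by a ground state transform, a classical tool in the theory of Schr\"odinger operators. Its role resembles that of expander pruning for graphs \cite{SW19}.

\begin{proposition}[Ground state of an anchor]\label{prop:ground}
Let $\mu$ be an anchor and $\tau:=\tau(\pi,\mu)$. The functional
\begin{equation}\label{eq:q}
q(\phi):=\int_\cC\|\nabla\phi\|^2d\mu-\frac1{2\tau}\int_\cC\phi^2d\pi
\end{equation}
has a nonnegative minimizer $\psi$ on $\{\phi\in H^1(\cC):\mu(\phi^2)=1\}$, and $\nu:=\psi^2\mu$ satisfies
\[
C_P(\nu)\leq2\tau,\qquad \W^2(\pi,\nu)\leq36\tau .
\]
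\end{proposition}
\begin{proof}
See Appendix~\ref{app:ground}.
\end{proof}

Together, the two results answer our question.

\begin{theorem}[Optimal relaxation time]\label{thm:main}
Under Assumption~\ref{asmpt},
\begin{equation}\label{eq:main}
\sqrt{\tau_*(\pi)}\leq\inf_{\nu\in\cP(\cC)}\left\{\sqrt{C_P(\nu)}+\W(\pi,\nu)\right\}\leq8\sqrt{\tau_*(\pi)}.
\end{equation}
\end{theorem}
\begin{proof}
The left inequality is Lemma~\ref{lem:transport} with $\rho=\nu$. The right one follows by applying Proposition~\ref{prop:ground} to every anchor, since $\sqrt2+6<8$.
\end{proof}

\subsection{The case of product targets}

Under products, $C_P$ takes a maximum and $\W^2$ takes a sum. Theorem~\ref{thm:main} says that $\tau_*$ balances the two. For a target $\pi_i$ on $\cC_i$, define
\[
D_i(t):=\inf\left\{\W^2(\pi_i,\nu):\nu\in\cP(\cC_i),\ C_P(\nu)\leq t\right\},\qquad t>0.
\]

\begin{corollary}[Tensorization]\label{cor:product}\leavevmode
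\begin{enumerate}[(i)]
\item Let $t_*:=\inf\{t>0:\sum_{i=1}^nD_i(t)\leq t\}$. Then $t_*/36\leq\tau_*(\pi_1\otimes\cdots\otimes\pi_n)\leq4t_*$.
\item For a fixed target $\pi$,
\[
\tfrac12C_P(\pi)\leq\liminf_{n\to\infty}\tau_*(\pi^{\otimes n})\leq\sup_n\tau_*(\pi^{\otimes n})\leq C_P(\pi).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

Part (ii) is in the spirit of the theorem that dimension free concentration implies a Poincar\'e inequality \cite{GRS15}. It shows that anchoring gains at most a factor of two in the limit of many copies of a fixed barrier. When the barriers are high compared with $\log d$, the gain is large, and we can identify its worst case order. Call an anchor \textit{separable} if $U_0(x)=\sum_iU_{0,i}(x_i)$.

\begin{theorem}[Square root law]\label{thm:sqrt}
Let $\cC=[-1,1]^d$ with $d\geq2$. Every target with $U(x)=\sum_iU_i(x_i)$ satisfies $\tau_*(\pi)\leq8\sqrt d$. If $U(x)=-\beta\sum_i|x_i|$ with $\beta\geq4\log(4d)$, then
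\[
\tau_*(\pi)\geq\frac{\sqrt d}{70},\qquad\text{and}\qquad
\tau(\pi,\mu)\geq\frac{3(d-1)}{16\log(22d^2)}\quad\text{for every separable anchor }\mu .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sqrt}.
\end{proof}

The last target has $2^d$ modes and independent coordinates. In high dimension, a nearly optimal anchor for it must nevertheless couple the coordinates.

\subsection{Comparison with concentration of measure}

The lower bound $\mathsf S(\pi)\leq\tau_*(\pi)$ has the right order for $d=1$ and for log concave targets. The proof of Theorem~\ref{thm:sqrt} shows that it also has the right order for the multimodal target there. One might expect $\tau_*\leq C\,\mathsf S$ in general. We disprove this by placing the modes at the vertices of a graph.

For a finite connected graph $G$ with vertex set $V$ and path metric $\varrho$, we consider maps $\iota:V\to\R^d$ such that
\begin{equation}\label{eq:embed}
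\kappa\min\{\varrho(x,x'),g\}\leq\|\iota(x)-\iota(x')\|^2\leq\min\{\varrho(x,x'),g\},\qquad x,x'\in V,
\end{equation}
where $g$ is a positive integer and $\kappa\in(0,1]$. The identity map of $\R^d$ is a poor test map in \eqref{eq:vector}, because its derivative has Frobenius norm $\sqrt d$. If $G$ has no short cycles, it can be replaced by a map that agrees with it on $\iota(V)$ and has a derivative of rank at most three.

\begin{lemma}[Low rank extension]\label{lem:extension}
Suppose that $G$ has girth greater than $4g$ and that \eqref{eq:embed} holds. Then there is a Lipschitz map $F:\R^d\to\R^d$ with $F(\iota(x))=\iota(x)$ for all $x\in V$ and $\|\nabla F\|_{\rm F}^2\leq C/\kappa$ almost everywhere.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:extension}.
\end{proof}

Lemma~\ref{lem:extension} forces $\tau_*$ to be at least of order $g$. To make the spread constant much smaller than $g$, we need $G$ to have a spectral gap much larger than $g^{-2}$. Graphs of large girth that satisfy \eqref{eq:embed} were built from homology covers in \cite{AGS12,Ost12}, but their gaps are exponentially small in $g$. We divide such a cover by a Reed--Muller code. The connection between locally testable codes, spectra and embeddings comes from work on abelian Cayley graphs \cite{BGHMRS15,GVZ14}, which have girth at most four.

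\begin{proposition}[A graph with large girth and gap $1/g$]\label{prop:graph}
There is a universal constant $\kappa\in(0,1]$ such that the following holds for all sufficiently large integers $k$, with $g:=2^{k-1}$. There is a finite connected 4-regular graph $G$ of girth greater than $4g$ such that:
\begin{enumerate}[(i)]
\item for every $d\geq2^{k^2}$, some $\iota:V\to\R^d$ satisfies \eqref{eq:embed};
\item every $f:V\to\R$ satisfies $\Var(f)\leq Cg\,\E|f(x)-f(x')|^2$, where the variance is under the uniform measure and $xx'$ is a uniformly random edge.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{theorem}[Concentration does not suffice]\label{thm:gap}
For every sufficiently large $d$, there is a Gaussian mixture $\pi$, truncated to a Euclidean ball in $\R^d$, such that
\[
\mathsf S(\pi)=1\qquad\text{and}\qquad\tau_*(\pi)\geq c\,2^{\frac12\sqrt{\log_2d}} .
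\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

By Theorem~\ref{thm:main}, this concentrated measure satisfies $C_P(\nu)+\W^2(\pi,\nu)\geq c\,2^{\frac12\sqrt{\log_2d}}$ for every $\nu\in\cP(\cC)$.

\section{Conclusion}

Up to universal factors, the best normalized RALD is as fast as ordinary Langevin dynamics for the best nearby distribution, with the squared Wasserstein distance charged as additional time. This gives the sharp order $\sqrt d$ for product targets on a cube, and it is a strictly stronger requirement than concentration of the target. Two questions remain open. The largest value of $\tau_*/\mathsf S$ in dimension $d$ is only located between $c\,2^{\frac12\sqrt{\log_2d}}$ and $d$. Also, our results are in continuous time: we do not bound the cost of computing a nearly optimal anchor, or the stepsize needed to discretize the resulting dynamics.

\appendix
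\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

\begin{proof}
For $\rho_1,\rho_2\in\cP(\cC)$ and $a,b\geq0$ with $a+b>0$, concavity of the square root gives
\begin{equation}\label{eq:mix}
a\|\nabla f\|_{L^2(\rho_1)}+b\|\nabla f\|_{L^2(\rho_2)}\leq(a+b)\|\nabla f\|_{L^2(\bar\rho)},\qquad\bar\rho:=\frac{a\rho_1+b\rho_2}{a+b}.
\end{equation}
Set $a:=\sqrt{\tau(\nu,\rho)}$, which we may assume finite, $b:=\W(\pi,\nu)$, and $A:=a+b>0$. If $b=0$, the terms containing $\sigma$ are omitted. For $f\in C^1(\R^d)$, the Cauchy--Schwarz inequality along the segment from $X$ to $Y$ gives $\E|f(X)-f(Y)|^2\leq b^2\sigma(\|\nabla f\|^2)$. Hence, by \eqref{eq:mix},
\begin{equation}\label{eq:rough}
\sd_\pi(f)\leq\sd_\nu(f)+b\|\nabla f\|_{L^2(\sigma)}\leq A\|\nabla f\|_{L^2(\hat\rho)},\qquad\hat\rho:=\frac{a\rho+b\sigma}{A}.
\end{equation}

It remains to replace $\hat\rho$ by an anchor. Let $Z$ have a smooth density with compact support in the interior of $\cC$, and let $0<\ep\leq1/2$. Let $\rho_\ep$ be the law of $(1-\ep)\hat Y+\ep Z$, where $\hat Y\sim\hat\rho$ is independent of $Z$. It has a smooth density and, by convexity, is supported in $\cC$. Put $f_\ep(x):=\E f((1-\ep)x+\ep Z)$. By \eqref{eq:rough} and Jensen's inequality,
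\[
\sd_\pi(f_\ep)\leq A\|\nabla f\|_{L^2(\rho_\ep)}.
\]
Let $\mathfrak m$ be the uniform distribution on $\cC$. We have
\[
|f(x)-f_\ep(x)|^2\leq\ep\operatorname{diam}(\cC)^2\,\E\int_0^\ep\|\nabla f((1-s)x+sZ)\|^2ds .
\]
The map $x\mapsto(1-s)x+sZ$ sends $\cC$ into $\cC$ and has Jacobian at least $2^{-d}$. Integration therefore gives
\[
\|f-f_\ep\|_{L^2(\pi)}\leq K\ep\|\nabla f\|_{L^2(\mathfrak m)},\qquad K^2:=2^d\operatorname{diam}(\cC)^2\max_\cC\frac{d\pi}{d\mathfrak m}.
\]
By \eqref{eq:mix}, the measure $\mu_\ep:=(A\rho_\ep+K\ep\,\mathfrak m)/(A+K\ep)$ satisfies $\sqrt{\tau(\pi,\mu_\ep)}\leq A+K\ep$. Its density is smooth and positive on $\cC$, so it is an anchor. Letting $\ep\to0$ proves \eqref{eq:transport}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ground}}\label{app:ground}

\begin{proof}
The densities of $\mu$ and $\pi$ are bounded above and away from zero, and $H^1(\cC)$ embeds compactly in $L^2(\cC)$. Hence a minimizer $\psi$ exists. Replacing it by $|\psi|$, we may take $\psi\geq0$, and then $\pi(\psi)>0$. Write $q(\psi)=-\theta$. Comparison with the constant function gives $\theta\geq1/(2\tau)$. The Euler--Lagrange equation is
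\begin{equation}\label{eq:EL}
\int\langle\nabla\psi,\nabla\phi\rangle d\mu-\frac1{2\tau}\int\psi\phi\,d\pi+\theta\int\psi\phi\,d\mu=0,\qquad\phi\in H^1(\cC).
\end{equation}

\emph{Step 1: the Poincar\'e inequality for $\nu$.} Let $f$ be Lipschitz. Take $\phi=f^2\psi$ in \eqref{eq:EL} and use $\langle\nabla\psi,\nabla(f^2\psi)\rangle=\|\nabla(f\psi)\|^2-\psi^2\|\nabla f\|^2$. This gives
\begin{equation}\label{eq:identity}
q(f\psi)+\theta\int f^2d\nu=\int\|\nabla f\|^2d\nu .
\end{equation}
Set $m(f):=\pi(f\psi)/\pi(\psi)$. The function $(f-m(f))\psi$ has mean zero under $\pi$, so the definition of $\tau$ gives $q((f-m(f))\psi)\geq0$. Applying \eqref{eq:identity} to $f-m(f)$, we obtain
\begin{equation}\label{eq:PI}
\Var_\nu(f)\leq\int(f-m(f))^2d\nu\leq2\tau\int\|\nabla f\|^2d\nu .
\end{equation}
In particular, $C_P(\nu)\leq2\tau$.

\emph{Step 2: sets of large $\nu$ measure are close to $\pi$.} Since $q(\psi)<0$,
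\[
\Var_\pi(\psi)\leq\tau\int\|\nabla\psi\|^2d\mu\leq\tfrac12\pi(\psi^2),
\]
and so $\Var_\pi(\psi)\leq\pi(\psi)^2$. If $f$ is 1-Lipschitz, then $\Var_\pi(f)\leq\tau$, and hence
\[
|m(f)-\pi(f)|=\frac{|\operatorname{Cov}_\pi(f,\psi)|}{\pi(\psi)}\leq\sqrt\tau .
\]
Now let $A\subset\cC$ be closed with $\nu(A)\geq1/2$, and take $f=\dist(\cdot,A)$. Restricting the middle integral in \eqref{eq:PI} to $A$ gives $m(f)^2\leq4\tau$. Thus $\pi(f)\leq3\sqrt\tau$, and
\begin{equation}\label{eq:dist}
\int\dist(x,A)^2\pi(dx)=\Var_\pi(f)+\pi(f)^2\leq10\tau .
\end{equation}

\emph{Step 3: the Wasserstein bound.} We use the Hamilton--Jacobi method of \cite{BGL01}, see also \cite{Liu19}. For a bounded Lipschitz function $h$ on $\R^d$, put $Q_0h:=h$ and
\[
Q_th(x):=\inf_{y\in\R^d}\left\{h(y)+\|x-y\|^2/t\right\},\qquad t>0.
\]
This function is Lipschitz in $(t,x)$ and satisfies $\partial_tQ_th=-\frac14\|\nabla Q_th\|^2$ almost everywhere \cite[Section~3.3]{Eva10}. Kantorovich duality \cite[Chapter~5]{Vil09} states that
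\begin{equation}\label{eq:duality}
\W^2(\pi,\nu)=\sup_h\left\{\pi(Q_1h)-\nu(h)\right\}.
\end{equation}
Let $M$ be a median of $Q_{1/2}h$ under $\nu$. We claim that
\begin{equation}\label{eq:median}
M\leq\nu(h)+16\tau .
\end{equation}
The function $v(t):=M-\nu(Q_th)$ is Lipschitz and nondecreasing, and we may assume $v(0)>0$. For $t\leq1/2$ we have $\nu(Q_th\geq M)\geq1/2$, so the one sided Chebyshev inequality gives $\Var_\nu(Q_th)\geq v(t)^2$. Since $\nu$ is absolutely continuous, \eqref{eq:PI} yields, for almost every $t\in(0,1/2)$,
\[
v'(t)=\frac14\int\|\nabla Q_th\|^2d\nu\geq\frac{v(t)^2}{8\tau}.
\]
Therefore $1/v(0)\geq1/v(0)-1/v(1/2)\geq1/(16\tau)$, which is \eqref{eq:median}.

Take $A:=\{z\in\cC:Q_{1/2}h(z)\leq M\}$, so that $\nu(A)\geq1/2$. The inequality $\|x-y\|^2\leq2\|x-z\|^2+2\|z-y\|^2$ gives $Q_1h(x)\leq M+2\dist(x,A)^2$. By \eqref{eq:dist} and \eqref{eq:median},
\[
\pi(Q_1h)-\nu(h)\leq16\tau+20\tau .
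\]
The result follows from \eqref{eq:duality}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}

\begin{proof}
Write $\Pi:=\bigotimes_i\pi_i$. If $\nu$ has marginals $\nu_i$, then
\begin{equation}\label{eq:marginals}
\max_iC_P(\nu_i)\leq C_P(\nu),\qquad\sum_i\W^2(\pi_i,\nu_i)\leq\W^2(\Pi,\nu).
\end{equation}
This follows by testing with functions of one factor and by projecting a coupling. Both inequalities are equalities when $\nu$ is a product, by the Efron--Stein inequality and by taking a product coupling.

\emph{(i)} If $\sum_iD_i(t)\leq t$, apply Theorem~\ref{thm:main} to products of near minimizers in the definition of $D_i(t)$. This gives $\sqrt{\tau_*(\Pi)}\leq2\sqrt t$. Conversely, if an anchor has relaxation time $\tau$, then Proposition~\ref{prop:ground} and \eqref{eq:marginals} give $\sum_iD_i(36\tau)\leq\sum_iD_i(2\tau)\leq36\tau$. Hence $t_*\leq36\tau$.

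\emph{(ii)} The upper bound is \eqref{eq:main} with $\nu=\pi^{\otimes n}$. For the lower bound, choose anchors with relaxation times $\tau_n\leq\tau_*(\pi^{\otimes n})+1/n$. The sequence $\tau_n$ is bounded. By Proposition~\ref{prop:ground} and \eqref{eq:marginals}, there are $\nu_n\in\cP(\cC)$ with $C_P(\nu_n)\leq2\tau_n$ and $\W^2(\pi,\nu_n)\leq36\tau_n/n\to0$. Passing to the limit in \eqref{eq:tau} for a fixed $f$ gives $C_P(\pi)\leq2\liminf_n\tau_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

\begin{proof}
Let $\mathfrak m$ be uniform on $[-1,1]$. For $t\geq1$, put $\nu_i:=(1-1/t)\pi_i+\mathfrak m/t$. Then $\W^2(\pi_i,\nu_i)\leq4/t$, and
\[
\Var_{\nu_i}(f)\leq\frac14\left(\int_{-1}^1|f'|\,dx\right)^2\leq\mathfrak m(f'^2)\leq t\,\nu_i(f'^2).
\]
Hence $D_i(t)\leq4/t$ and $t_*\leq2\sqrt d$. Corollary~\ref{cor:product} gives $\tau_*(\pi)\leq8\sqrt d$.

Now let $U(x)=-\beta\sum_i|x_i|$. Then $\pi(|x_i|\leq3/4)\leq e^{-\beta/4}\leq1/(4d)$, so the set $\Omega:=\{\min_i|x_i|\geq3/4\}$ has measure at least $3/4$. The signs of the coordinates are independent, uniform, and independent of $\Omega$. Let $\Sigma$ be their sum. Following the standard example of poor Euclidean concentration on the discrete cube, set
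\[
A:=\Omega\cap\{\Sigma\leq0\},\qquad B:=\Omega\cap\{\Sigma\geq\sqrt d/2\}.
\]
Since $\E\Sigma^4\leq3d^2$, the Paley--Zygmund inequality gives $\pi(\Sigma^2\geq d/4)\geq3/16$. Thus $\pi(A)\geq3/8$ and $\pi(B)\geq9/128$. A point of $A$ and a point of $B$ differ in at least $\sqrt d/4$ signs, so $\dist(A,B)^2\geq9\sqrt d/16$. By \eqref{eq:vector},
\[
\tau_*(\pi)\geq\mathsf S(\pi)\geq\Var_\pi(\dist(\cdot,A))\geq\pi(A)\pi(B)\dist(A,B)^2\geq\frac{\sqrt d}{70}.
\]

Finally, let $\mu=\bigotimes_i\mu_i$ be a separable anchor. Put $\tau:=\tau(\pi,\mu)$ and $p_i:=\mu_i([-1/2,1/2])$. We may assume $\tau\leq d$. The function $\max\{-1,\min\{1,2x_i\}\}$ has variance at least $3/4$ and energy $4p_i$, so $p_i\geq3/(16\tau)$. Let $\chi$ be the odd function that equals $0$ on $[0,1/2]$, equals $1$ on $[3/4,1]$, and is affine in between. The function $\prod_i\chi(x_i)$ has mean zero and absolute value one on $\Omega$. Therefore
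\[
\frac34\leq16\tau\sum_i\prod_{j\neq i}(1-p_j)\leq16d^2\exp\left(-\frac{3(d-1)}{16\tau}\right).
\]
Rearranging proves the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extension}}\label{app:extension}

\begin{proof}
We assign to a point $y$ near $\iota(V)$ a probability measure $p_y$ on a subtree of $G$. We then replace $p_y$ by a segment of that tree and average $\iota$ over the segment. A segment has only two parameters, which keeps the rank small.

Translate so that $0\in\iota(V)$. Then $\|\iota(x)\|\leq\sqrt g$ for all $x$. Set
\[
r:=\sqrt{\kappa g}/8,\qquad\delta(y):=\dist(y,\iota(V)),\qquad\Omega:=\{y:\delta(y)<r\}.
\]

\emph{Step 1: the measure $p_y$.} This step localizes the usual variational proof of Kirszbraun's theorem. Fix $y_0\in\Omega$ and let $N:=\{x\in V:\|\iota(x)-y_0\|\leq3r\}$. Since $36r^2<\kappa g$, \eqref{eq:embed} gives
\begin{equation}\label{eq:local}
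\varrho(x,x')<g,\qquad\kappa\varrho(x,x')\leq\|\iota(x)-\iota(x')\|^2,\qquad x,x'\in N.
\end{equation}
So $N$ lies in a ball $\mathsf T$ of radius $g$ in $G$. By the girth assumption, $\mathsf T$ is a tree, and the path in $\mathsf T$ between two of its vertices is their unique geodesic in $G$.

For $y\in\Omega$ with $\|y-y_0\|<r$ and $p\in\cP(N)$, define
\begin{gather*}
J_y(p):=\sum_xp(x)\|y-\iota(x)\|^2-\frac12\sum_{x,x'}p(x)p(x')\omega(x,x'),\\
\omega(x,x'):=\frac1{16}\left(\|\iota(x)-\iota(x')\|^2+\kappa\varrho(x,x')\right).
\end{gather*}
Let $w$ be a signed measure on $N$ of total mass zero. For an edge $e$ of $\mathsf T$, let $w_e$ be the mass of $w$ on one side of $e$. Since $\varrho(x,x')$ counts the edges separating $x$ from $x'$,
\[
-\frac12\sum_{x,x'}w(x)w(x')\omega(x,x')=\frac{\|w\|_*^2}{16},\qquad
\|w\|_*^2:=\Big\|\sum_xw(x)\iota(x)\Big\|^2+\kappa\sum_ew_e^2 .
\]
The numbers $w_e$ determine $w$, so $J_y$ is strictly convex on $\cP(N)$. Let $p_y$ be its minimizer. Adding the first order optimality conditions at two points $y,y'$, with $w:=p_y-p_{y'}$, gives
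\[
\frac18\|w\|_*^2\leq2\Big\langle y-y',\sum_xw(x)\iota(x)\Big\rangle\leq2\|y-y'\|\,\|w\|_* .
\]
Consequently,
\begin{equation}\label{eq:pLip}
\sum_e(p_y-p_{y'})_e^2\leq\frac{256}{\kappa}\|y-y'\|^2 .
\end{equation}

We check that $p_y$ does not depend on $y_0$. Choose $x$ in the support of $p_y$ to maximize $R:=\|y-\iota(x)\|$. A vertex $x_*$ with $\|y-\iota(x_*)\|=\delta(y)$ belongs to $N$. Moving mass from $x$ to $x_*$ cannot decrease $J_y$, so
\[
R^2-\sum_{x'}p_y(x')\omega(x,x')\leq\delta(y)^2-\sum_{x'}p_y(x')\omega(x_*,x')\leq\delta(y)^2.
\]
By \eqref{eq:local}, $\omega(x,x')\leq(2R)^2/8$ on the support. Hence $R^2\leq2\delta(y)^2$. Thus $p_y$ is the unique minimizer of $J_y$ among probability measures on the subset $\{x\in V:\|y-\iota(x)\|^2\leq2\delta(y)^2\}$ of $N$. This description does not involve $y_0$. It also shows that $p_{\iota(x)}$ is the point mass at $x$.

\emph{Step 2: central paths.} Let $p$ be a probability measure on the vertices of $\mathsf T$. Call a simple path $\gamma=(x_0,\ldots,x_m)$ in $\mathsf T$, with $m\geq0$, \emph{central} if every component of $\mathsf T\setminus\gamma$ has mass less than $2/5$.

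A central path exists. Start at a vertex whose removal leaves components of mass at most $1/2$. At most two of them are heavy, meaning that their mass is at least $2/5$. Removing the first vertex of a heavy component leaves at most one heavy component inside it. Extend the path into the heavy components until none is left.

Two central paths $\gamma,\gamma'$ must meet. Otherwise $\gamma'$ lies in a component $K$ of $\mathsf T\setminus\gamma$, while $\mathsf T\setminus K$ lies in a component of $\mathsf T\setminus\gamma'$, and the total mass is less than $4/5$. Moreover, the path $\gamma\cap\gamma'$ is central. Indeed, the first vertex of any component of its complement is missed by $\gamma$ or by $\gamma'$, so that component is also a component of $\mathsf T\setminus\gamma$ or of $\mathsf T\setminus\gamma'$.

\emph{Step 3: the segment.} For $u\in[0,1]$, put $s:=\max\{0,\min\{1,5u-2\}\}$ and
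\[
\phi_-(u):=s^2(2-s^2),\qquad\phi_+(u):=s^2(2-s)^2 .
\]
These functions are $C^1$, take values in $[0,1]$, vanish for $u\leq2/5$, and equal one for $u\geq3/5$. We have $\phi_+-\phi_-=2s^2(1-s)^2$ and $|\phi_\pm'|\leq40s(1-s)$. Hence
\begin{equation}\label{eq:phi}
(\phi_\pm')^2\leq800(\phi_+-\phi_-),\qquad\text{and also}\qquad\phi_\pm(1-u)=1-\phi_\mp(u).
\end{equation}
Given a central path, let $u_i$ be the mass of $p$ on the side of the edge $x_{i-1}x_i$ that contains $x_i$. Let $\zeta:[0,m]\to\R^d$ be the piecewise affine curve with $\zeta(i)=\iota(x_i)$. Define
\[
t_\pm:=\sum_{i=1}^m\phi_\pm(u_i),\qquad H(a,b):=\int_0^1\zeta((1-\lambda)a+\lambda b)\,d\lambda,\qquad\Phi(p):=H(t_-,t_+).
\]
Reversing the path replaces $t_\pm$ by $m-t_\mp$, by \eqref{eq:phi}. An edge added at the end of a central path has $u_i<2/5$ and contributes zero. An edge added at the beginning has $u_i>3/5$, and it shifts both $t_\pm$ and the parametrization of $\zeta$ by one. None of these operations changes $\Phi(p)$. By Step 2, $\Phi(p)$ is therefore independent of the central path.

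A central path of the subtree spanned by the support of $p$ is also central in $\mathsf T$. This subtree is the union of the geodesics of $G$ between points of the support, so $\Phi(p)$ does not depend on $\mathsf T$ either. Thus $F_0(y):=\Phi(p_y)$ is well defined on $\Omega$. It satisfies $\|F_0\|\leq\sqrt g$ and $F_0(\iota(x))=\iota(x)$.

\emph{Step 4: the derivative.} The curve $\zeta$ is 1-Lipschitz, so $H$ is Lipschitz. If $\xi$ is uniform on $[0,1)$, then $\zeta(a)=\E\,\iota(x_{\lfloor a+\xi\rfloor})$. By \eqref{eq:embed} and Jensen's inequality,
\[
\|\zeta(a)-\zeta(b)\|^2\leq\E\big|\lfloor a+\xi\rfloor-\lfloor b+\xi\rfloor\big|=|a-b|.
\]
For $a<b$ we have $\partial_aH=(H-\zeta(a))/(b-a)$ and $\partial_bH=(\zeta(b)-H)/(b-a)$. Both vectors therefore have norm at most $(b-a)^{-1/2}$.

Centrality is an open condition on $p$, so a single path can be used near any given $y\in\Omega$. There, by \eqref{eq:pLip}, the map $y\mapsto(u_i)_{i\leq m}$ is $16/\sqrt\kappa$ Lipschitz into Euclidean space. Hence $F_0$ is locally Lipschitz. Wherever $(u_i)_{i\le m}$ is differentiable, \eqref{eq:phi} gives
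\[
\|\nabla t_\pm\|^2\leq\frac{256}{\kappa}\sum_i\phi_\pm'(u_i)^2\leq\frac C\kappa(t_+-t_-).
\]
If $t_+>t_-$ at such a point, the chain rule yields
\[
\|\nabla F_0\|_{\rm F}\leq(t_+-t_-)^{-1/2}\left(\|\nabla t_-\|+\|\nabla t_+\|\right)\leq C/\sqrt\kappa .
\]
If $t_+=t_-$, then $\nabla t_\pm=0$, and $\nabla F_0=0$ because $H$ is Lipschitz.

Finally, set $F:=\max\{0,1-2\delta/r\}F_0$ on $\Omega$ and $F:=0$ elsewhere. This map is locally Lipschitz on $\R^d$ and fixes $\iota(V)$. Almost everywhere,
\[
\|\nabla F\|_{\rm F}\leq C/\sqrt\kappa+2\sqrt g/r=(C+16)/\sqrt\kappa .
\]
In particular, $F$ is globally Lipschitz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}\label{app:graph}

We use three published results. Let $\RM_j$ be the space of polynomial functions $\F_2^n\to\F_2$ of degree at most $j$. The \emph{density} of a Boolean function is the fraction of points at which it equals one, and a \emph{$j$-flat} is an affine subspace of dimension $j$.

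\begin{enumerate}[(a)]
\item \cite[Theorem~5.13, with $q=2$]{Mor94}. For every even $l$, the group $\Gamma:=SL_2(\F_{2^l})$ is generated by three involutions $s_1,s_2,s_3$ whose Cayley graph has girth at least $\frac23\log_2|\Gamma|\geq l$. All its adjacency eigenvalues other than $3$ have absolute value at most $2\sqrt2$.
\item Let $0\leq j<n$. A nonzero element of $\RM_j$ has density at least $2^{-j}$, and $\RM_j^\perp=\RM_{n-j-1}$ \cite[Chapter~13]{MS77}. For $u:\F_2^n\to\F_2$, let $\delta_j(u)$ be the least density in $u+\RM_j$. Let $\Rej_j(u)$ be the probability that $u$ has odd sum on a uniformly random $(j+1)$-flat. There is a universal $\ep_1\in(0,1/3]$ such that, for all $j$, $n$ and $u$,
\begin{equation}\label{eq:test}
\min\{2^j\delta_j(u),\ep_1\}\leq\Rej_j(u)\leq2^{j+1}\delta_j(u).
\end{equation}
The lower bound is \cite[Theorem~1]{BKSSZ10}. The upper bound is a union bound, since elements of $\RM_j$ have even sum on every $(j+1)$-flat.
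\item \cite{JL84}. If $d\geq C\log N$, any $N$ points of a Hilbert space can be mapped into $\R^d$ so that every squared distance is multiplied by a factor in $[1/2,1]$.
\end{enumerate}

\begin{proof}
\emph{Step 1: the base graph.} Take $l:=32g$ and $n:=2l=2^{k+5}$. The group $\Gamma$ acts linearly on $\F_{2^l}^2\cong\F_2^n$, and it acts transitively on $\mathcal X:=\F_2^n\setminus\{0\}$. Put $T_1:=s_1s_2$ and $T_2:=s_2s_3$. Let $B$ be the 4-regular graph on $\mathcal X$ with an edge $(b,i)$ joining $b$ to $T_ib$ for each $b\in\mathcal X$ and $i\in\{1,2\}$.

The girth of $B$ exceeds $4g$. Otherwise some nonempty reduced word $w$ in $T_1^{\pm1},T_2^{\pm1}$, of length at most $4g$, fixes a nonzero vector. Then $w$ is unipotent, so $w^2=1$ because the characteristic is two. In the free product of three groups of order two, $s_1s_2$ and $s_2s_3$ generate a free group of rank two. Thus $w^2$ reduces to a nonempty word in the $s_j$ of length at most $16g<l$, which contradicts (a).

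Let $\phi$ be a real function on a finite set on which $\Gamma$ acts, and let $\bar\phi$ be its average over orbits. Norms are taken in $L^2$ of the uniform probability measure. Every irreducible representation occurs in the regular one, so (a) gives
\[
\|\phi-\bar\phi\|_2^2\leq9\|\phi\|_2^2-\Big\|\sum_j\phi\circ s_j\Big\|_2^2=\sum_{i<j}\|\phi\circ s_i-\phi\circ s_j\|_2^2 .
\]
Bounding the term $(i,j)=(1,3)$ by the triangle inequality, we obtain
\begin{equation}\label{eq:kazhdan}
\|\phi-\bar\phi\|_2^2\leq3\sum_{i=1}^2\|\phi\circ T_i-\phi\|_2^2 .
\end{equation}

\emph{Step 2: the cover.} Let $\mathcal M$ be the space of functions $\F_2^n\to\F_2$ of even weight, taken modulo $\RM_{n-k-1}$. For $b\in\mathcal X$, let $[b]\in\mathcal M$ be the class of the indicator of $\{0,b\}$. These classes span $\mathcal M$, and $\Gamma$ acts on $\mathcal M$ with $T[b]=[Tb]$. By (b), a nonzero element of $\RM_{n-k-1}$ has weight at least $2^{k+1}=4g$. Therefore
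\begin{equation}\label{eq:indep}
\sum_{b\in I}[b]\neq0\qquad\text{whenever }I\subset\mathcal X\text{ and }1\leq|I|\leq2g .
\end{equation}
Write $[b]_1:=([b],0)$ and $[b]_2:=(0,[b])$. Let $\hat G$ be the graph on $\mathcal X\times\mathcal M^2$ in which $(b,z)$ is joined to $(T_ib,z+[b]_i)$ for $i=1,2$. Let $G$ be any connected component of $\hat G$. It covers $B$, so it is 4-regular with girth greater than $4g$. Directly from the definition of the edges,
\begin{equation}\label{eq:invariant}
[b]+\sum_{i=1}^2(z_i+T_iz_i)\quad\text{is constant on }G.
\end{equation}

\emph{Step 3: the embedding.} For $z\in\mathcal M$, let $|z|$ be the least number of classes $[b]$ with sum $z$. For vertices $x=(b,z)$ and $x'=(b',z')$ of $G$, put $t:=|z_1+z_1'|+|z_2+z_2'|$. We claim that
\begin{equation}\label{eq:trho}
\min\{t,g\}=\min\{\varrho(x,x'),g\}.
\end{equation}
Clearly $t\leq\varrho(x,x')$. Suppose $t<g$. There is a set $\mathcal F$ of $t$ edges of $B$ such that $z+z'=\sum_{(a,i)\in\mathcal F}[a]_i$. By \eqref{eq:invariant},
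\[
[b]+[b']+\sum_{(a,i)\in\mathcal F}\left([a]+[T_ia]\right)=0 .
\]
This sum has at most $2g$ terms, so by \eqref{eq:indep} every point of $\mathcal X$ occurs in it an even number of times. Hence the vertices of odd degree in $\mathcal F$ are exactly $b$ and $b'$, or there are none if $b=b'$. Also, $\mathcal F$ is a forest by the girth bound. It is therefore a path from $b$ to $b'$, possibly of length zero. Its lift from $x$ ends at $x'$, so $\varrho(x,x')\leq t$. This proves \eqref{eq:trho}.

The least weight of a representative of $z\in\mathcal M$ lies between $|z|$ and $2|z|$. Thus \eqref{eq:test} with $j=n-k-1$ gives
\[
\frac{\ep_1}4\min\left\{\frac{|z|}g,1\right\}\leq\Rej_{n-k-1}(z)\leq\min\left\{\frac{|z|}g,1\right\}.
\]
For an $(n-k)$-flat $A$, the sum $z(A)\in\F_2$ does not depend on the representative of $z$. Let $\iota_0(b,z)$ be the function $(i,A)\mapsto\frac12\sqrt g\,(-1)^{z_i(A)}$, viewed in $L^2$ of the uniform probability measure on pairs $(i,A)$. Then
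\[
\|\iota_0(x)-\iota_0(x')\|_2^2=\frac g2\sum_{i=1}^2\Rej_{n-k-1}(z_i+z_i')\in\left[\frac{\ep_1}8\min\{t,g\},\ \min\{t,g\}\right].
\]
Moreover, $\dim\mathcal M\leq\sum_{j\leq k}\binom nj\leq(en/k)^k$, so
\[
\log_2|V|\leq n+2(en/k)^k\leq3\cdot2^{k^2}(32e/k)^k=o\big(2^{k^2}\big).
\]
For large $k$, part (i) now follows from (c) and \eqref{eq:trho}, with $\kappa=\ep_1/16$.

\emph{Step 4: Fourier decomposition.} On functions on $\hat G$, consider the quadratic form
\[
\cD(f):=\sum_{i=1}^2\E_{b,z}\left(f(T_ib,z+[b]_i)-f(b,z)\right)^2 .
\]
It splits over the components of $\hat G$. For part (ii), it suffices to show that $\cD$ has no eigenvalue in $(0,c_1/g)$, where $c_1:=\ep_1/1200$.

By (b), the characters of $\mathcal M^2$ are indexed by pairs $P=(P_1,P_2)$ of elements of $\RM_k$ that vanish at $0$. The character indexed by $P$ takes the value $(-1)^{P_i(b)}$ at $[b]_i$. Thus $\cD$ is the orthogonal sum of the forms
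\[
\cD_P(\phi):=\sum_{i=1}^2\E_b\left((-1)^{P_i(b)}\phi(T_ib)-\phi(b)\right)^2,\qquad\phi:\mathcal X\to\R .
\]
By \eqref{eq:kazhdan} and transitivity, the nonzero eigenvalues of $\cD_0$ are at least $1/3$. Suppose that
\begin{equation}\label{eq:small}
\|\phi\|_2=1,\qquad\eta:=\cD_P(\phi)<c_1/g .
\end{equation}
We will find $v:\mathcal X\to\F_2$ with $P_i=v\circ T_i+v$ on $\mathcal X$ for $i=1,2$. Multiplication by $(-1)^v$ then carries $\cD_P$ to $\cD_0$, so these forms have the same eigenvalues, and part (ii) follows.

\emph{Step 5: an approximate solution.} Write $\phi=(-1)^u|\phi|$ with $u:\mathcal X\to\F_2$, and put $m:=\E|\phi|$. Since $\cD_0(|\phi|)\leq\eta$, \eqref{eq:kazhdan} gives $\|\phi-m(-1)^u\|_2^2\leq3\eta$ and $m^2\geq1-3\eta\geq1/2$. Using $\cD_P\leq8\|\cdot\|_2^2$, we get
\[
m^2\cD_P((-1)^u)\leq2\eta+48\eta .
\]
Extend $u$ by $u(0):=0$. Each point with $u(T_ib)+u(b)\neq P_i(b)$ contributes $4$ inside the expectation. Hence the densities on $\F_2^n$ of the two functions $u\circ T_i+u+P_i$ add up to at most $25\eta$. By \eqref{eq:test},
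\[
\sum_{i=1}^2\Rej_k(u\circ T_i+u)\leq2^{k+1}\cdot25\eta=100g\eta .
\]
Next we pass from the generators to the whole group. On the set of $(k+1)$-flats, define $\Psi(A):=(-1)^{\sum_{a\in A}u(a)}$. For every $T\in\Gamma$,
\[
4\Rej_k(u\circ T+u)=\|\Psi\circ T-\Psi\|_2^2\leq4\|\Psi-\bar\Psi\|_2^2\leq12\sum_{i=1}^2\|\Psi\circ T_i-\Psi\|_2^2,
\]
by \eqref{eq:kazhdan}. Therefore $\Rej_k(u\circ T+u)\leq1200g\eta<\ep_1\leq1/3$. By \eqref{eq:test}, there is $P_T\in\RM_k$ such that
\[
E_T:=u\circ T+u+P_T\quad\text{has density less than }2^{-k}/3 .
\]

\emph{Step 6: an exact solution.} An element of $\RM_k$ of density less than $2^{-k}$ is zero. Since $25\eta<2^{-k}/3$ by \eqref{eq:small}, this gives $P_{T_i}=P_i$. The same fact applies to
\[
P_{TT'}+P_T\circ T'+P_{T'}=E_{TT'}+E_T\circ T'+E_{T'},
\]
and shows that both sides vanish. Thus, for all $T,T'\in\Gamma$,
\begin{equation}\label{eq:cocycle}
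P_{TT'}=P_T\circ T'+P_{T'},\qquad E_{TT'}=E_T\circ T'+E_{T'} .
\end{equation}
Each $E_T$ equals one on less than half of $\mathcal X$. By averaging, there is $b_0\in\mathcal X$ such that $E_T(b_0)=1$ for less than half of the elements $T\in\Gamma$. Let $h\in\Gamma$ fix $b_0$. If $E_h(b_0)=1$, then \eqref{eq:cocycle} gives $E_{Th}(b_0)=E_T(b_0)+1$ for all $T$, so the proportion would be exactly one half. Hence $P_h(b_0)=E_h(b_0)=0$.

It follows from \eqref{eq:cocycle} that $P_{Th}(b_0)=P_T(b_0)$. By transitivity, $v(Tb_0):=P_T(b_0)$ therefore defines a function on all of $\mathcal X$. For $b=Tb_0$, \eqref{eq:cocycle} gives
\[
v(T_ib)=P_{T_iT}(b_0)=P_i(b)+v(b).
\]
This is the function required in Step 4.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}
Let $k:=\lfloor\sqrt{\log_2d}\rfloor$ and $g:=2^{k-1}$. Take $G$ and $\iota:V\to\R^d$ from Proposition~\ref{prop:graph}, and let $\pi_0$ be the uniform measure on $\iota(V)$.

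Let $f$ be 1-Lipschitz on $\R^d$. With $s:=g^{1/4}$, define
\[
\tilde f(x):=\min_{x'\in V}\left\{f(\iota(x'))+\varrho(x,x')/s\right\},\qquad x\in V .
\]
By \eqref{eq:embed}, $|f(\iota(x))-f(\iota(x'))|\leq\sqrt{\varrho(x,x')}\leq\varrho(x,x')/s+s/4$. Hence $0\leq f\circ\iota-\tilde f\leq s/4$. The function $\tilde f$ changes by at most $1/s$ along an edge, so Proposition~\ref{prop:graph}~(ii) gives
\begin{equation}\label{eq:spread}
\sd_{\pi_0}(f)\leq C\sqrt g/s+s/4\leq Cg^{1/4}.
\end{equation}

Let $F$ be the map from Lemma~\ref{lem:extension}, and let $L$ be a universal constant with $\|\nabla F\|_{\rm F}\leq L$ almost everywhere. Each vertex of $G$ has $2\cdot3^{g-1}-1$ vertices at distance less than $g$, and $|V|\geq2\cdot3^g-1$. Thus two independent uniform vertices $x,x'$ satisfy $\varrho(x,x')\geq g$ with probability at least $1/2$, and
\begin{equation}\label{eq:large}
\Var_{\pi_0}(F)=\tfrac12\E\|\iota(x)-\iota(x')\|^2\geq\kappa g/4 .
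\end{equation}

Choose a ball $\cC$ that contains $\iota(V)$ in its interior. Let $\pi$ be $\pi_0*\mathcal N(0,\ep I_d)$ conditioned on $\cC$, with $\ep$ so small that $\W(\pi,\pi_0)\leq1$. This target satisfies Assumption~\ref{asmpt}. Passing from $\pi_0$ to $\pi$ changes the standard deviation of a Lipschitz map by at most its Lipschitz constant. By \eqref{eq:spread}, \eqref{eq:large} and \eqref{eq:vector},
\[
\sqrt{\mathsf S(\pi)}\leq Cg^{1/4}+1,\qquad\sqrt{\tau_*(\pi)}\geq\frac{\sqrt{\kappa g}}{2L}-1 .
\]
For large $d$, it follows that $\tau_*(\pi)/\mathsf S(\pi)\geq c\sqrt g\geq c\,2^{\frac12\sqrt{\log_2d}}$. A dilation multiplies $\tau_*$ and $\mathsf S$ by the same factor, so we can arrange that $\mathsf S(\pi)=1$.
\end{proof}

\end{document}
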